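\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\jb}{\langle}{\rangle}

\title[Optimal uncertainty principles in Gelfand-Shilov spaces]
{Optimal uncertainty principles with error term in Gelfand-Shilov spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

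\begin{abstract}
We study the best constant in uncertainty principles with error term in the Gelfand-Shilov spaces $S^\mu_\nu(\RR^d)$ with $0<\mu<1$ and $\mu+\nu\geq1$. For sensor sets that are thick at scale $\abs{x}^\delta$, $0\le\delta\leq1$, with density $\exp(-C\abs{x}^a)$, we determine the logarithm of the worst-case constant up to a bounded factor, uniformly for small errors and large Gelfand-Shilov parameters. This sharpens and extends theorems of Martin and of Dicke and Seelmann; a less precise version holds for $\mu=1$. On the real line, we express the logarithm of the best constant of every measurable set by orthogonal polynomials, up to constants in its value and its parameters. In every dimension, we show that a logarithmic integral of the best constant converges if and only if all contraction semigroups with the natural smoothing rate are observable from the set.
\end{abstract}
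\maketitle

\section{Introduction and results}

Observability of a semigroup can often be deduced from its regularizing properties alone. Martin \cite{Martin-21}, building on Miller \cite{Miller-10}, did this for semigroups that map $L^2(\RR^d)$ into a Gelfand-Shilov space. The central tool is an uncertainty principle with error term. Its constant decides which sensor sets can be used and at what cost, and the purpose of this paper is to find the true size of this constant.

We write $\norm{\cdot}$ and $\norm{\cdot}_\omega$ for the norms of $L^2(\RR^d)$ and $L^2(\omega)$, $\cB(x,\rho)$ for the Euclidean ball, and $\jb{x}=(1+\abs{x}^2)^{1/2}$. Fix $\nu\geq0$ and $0\leq\mu\leq1$. For $A,B\geq1$ and $f\in C^\infty(\RR^d)$ put
\[
 [f]_{A,B}=\sup_{n\in\NN_0,\ \beta\in\NN_0^d}
 \frac{\norm{\jb{x}^n\partial^\beta f}}{A^nB^{\abs\beta}(n!)^\nu(\abs\beta!)^\mu}.
\]
For measurable $\omega\subset\RR^d$ and $L\geq1$, let $\Gamma_\omega(L,A,B)$ be the least $\Gamma\geq0$ such that
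\begin{equation}\label{eq:up}
 \norm{f}^2\leq\e^{\Gamma}\norm{f}_\omega^2+\e^{-L}[f]_{A,B}^2
 \quad\text{for all } f,
\end{equation}
with $\Gamma_\omega=\infty$ if there is none. This function is non-decreasing in $L$, $A$, and $B$. We first consider sets for which there is $\rho\colon\RR^d\to(0,\infty)$ with
\begin{equation}\label{eq:set}
 \rho(x)\leq R\jb{x}^\delta
 \quad\text{and}\quad
 \frac{\abs{\cB(x,\rho(x))\cap\omega}}{\abs{\cB(x,\rho(x))}}\geq\gamma^{\jb{x}^a}
 \quad\text{for all }x\in\RR^d,
\end{equation}
where $R\geq1$, $\gamma\in(0,1)$, $\delta\in[0,1]$, and $a\geq0$. Throughout, we abbreviate
\[
 r=AL^\nu,\qquad s=\mu+(\delta+a)\nu,
\]
and, if $\mu<1$,
\[
 p=\frac1{1-\mu},\qquad
 \Phi(t)=BL^\mu t+(Bt)^p,\qquad
 \Theta=\min\bigl\{r^a\Phi(r^\delta),\ \Phi(r)\log(\e r)\bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $\nu\geq0$, $0\leq\mu\leq1$, $\delta\in[0,1]$, and $a\geq0$.
\begin{enumerate}[\upshape(a)]
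\item If $\omega$ satisfies \eqref{eq:set}, then for all $L,A,B\geq1$ we have
\[
 \Gamma_\omega(L,A,B)\leq
 \begin{cases}
  K\Theta,&\mu<1,\\
  KLr^a\exp(KBr^\delta),&\mu=1,
 \end{cases}
\]
where $K$ depends only on $\gamma,R,\delta,a,\mu,\nu$, and $d$.
\item Suppose that $\mu,\nu>0$ and $\mu+\nu\geq1$. There are $K\geq1$ and a set $\omega$, satisfying \eqref{eq:set} with $\rho(x)=\jb{x_1}^\delta/2$ and some $\gamma$, such that for all $L,A,B\geq K$ we have
\[
 \Gamma_\omega(L,A,B)\geq
 \begin{cases}
  K^{-1}\Theta,&\mu<1,\\
  K^{-1}Lr^a\exp(K^{-1}Br^\delta),&\mu=1.
 \end{cases}
\]
\end{enumerate}
\end{theorem}

The closest earlier result is \cite[Theorem~1.1]{DickeS-22} by Dicke and Seelmann, which removes technical hypotheses from \cite[Theorem~2.3]{Martin-21}. It assumes $a=0$, $s<1$, and $\rho(x)\leq\eta\abs x$ for large $x$ with some $\eta<1$, and it states that
\[
 \Gamma_\omega(L,D,D)\leq K\bigl(L+D^{2/(1-s)}\bigr).
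\]
To compare, note that
\begin{equation}\label{eq:Y}
 \Theta\leq\Phi(r^{\delta+a})=L(Y+Y^p),\qquad Y=A^{\delta+a}BL^{s-1}.
\end{equation}
For $s<1$ we may increase $L$ until $Y\leq1$, and Theorem~\ref{thm:main} gives
\[
 \Gamma_\omega(L,D,D)\leq K\bigl(D^{1+\delta+a}L^s+D^{(1+\delta+a)/(1-s)}\bigr).
\]
Thus, in terms of the error $\eps=\e^{-L}$, the factor $\eps^{-K}$ improves to $\exp(K_D(\log\frac1\eps)^s)$, and for $a=0$ the exponent $2/(1-s)$ improves to $(1+\delta)/(1-s)$. For polynomially decaying densities, the bound for $\Gamma_\omega$ in \cite{DickeS-22} is quadratic in $L$. Ours is sublinear, and it remains so for subexponential decay as long as $s<1$. For $a=0$ and $s=1$, Martin obtains $K(L+\log D)\exp(KD^2)$, whereas we obtain $KLD^{(1+\delta)p}$ if $\mu<1$ and $KL\e^{KD}$ if $\mu=1$.

The range $s>1$ is treated in neither paper. For $0<\mu<1$, $\mu+\nu\geq1$, and fixed large $A,B$, the optimal growth as $L\to\infty$ is
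\[
 \min\bigl\{L^s+L^{\nu(a+\delta p)},\ L^{\nu p}\log L\bigr\}.
\]
The first and the last term have counterparts among the upper bounds for spectral subspaces of Hermite and Shubin operators in \cite{DickeSV-21,Martin-22,AlphonseS-22}. The middle term dominates the first exactly when $\mu+\delta\nu>1$, which requires $\mu+\nu>1$.

Theorem~\ref{thm:main} describes the worst set in a class. On the line we can describe each individual set. For $\omega\subset\RR$, $x\in\RR$, $\tau>0$, and $n\in\NN_0$ let
\[
 E_n(x,\tau)=\min\Bigl\{\int_{-1}^1\abs{P(t)}^2\mathbf 1_\omega(x+\tau t)\dd t:
 P\text{ monic of degree }n\Bigr\}.
\]
This is the squared norm of the $n$-th monic orthogonal polynomial of a rescaled piece of $\omega$. Put
\[
 \Lambda_\omega(L,A,B)=\sup_{\abs x\leq AL^\nu}\ \inf_{n\geq1}\ \log\frac1{E_n(x,\tau_n)},
 \qquad
 \tau_n=\frac{n}{B(L+n)^\mu}.
\]

\begin{theorem}\label{thm:line}
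Let $d=1$, $0<\mu<1$, and $\mu+\nu\geq1$. There is $K=K(\mu,\nu)$ such that for every measurable $\omega\subset\RR$ and all $L,A,B\geq1$ we have
\begin{align*}
 \Gamma_\omega(L,A,B)&\leq K\Lambda_\omega(L,KA,KB),\\
 \Lambda_\omega(L,A,B)&\leq K\bigl(1+\Gamma_\omega(KL,KA,KB)\bigr).
\end{align*}
\end{theorem}

Neither the geometry of $\omega$ nor the size of $\Gamma_\omega$ relative to $L$ is restricted here. A related quantity, of transfinite diameter type, is used in \cite{GreenLMO-24} for upper bounds in spectral inequalities on an interval.

We turn to observability. Let $(\cT(t))_{t\geq0}$ be a strongly continuous contraction semigroup on $L^2(\RR^d)$ such that
\begin{equation}\label{eq:smoothing}
 [\cT(t)g]_{C_0t^{-r_2},\,C_0t^{-r_3}}\leq C_0t^{-r_1}\norm g,
 \qquad g\in L^2(\RR^d),\ 0<t<t_0,
\end{equation}
with some $C_0\geq1$, $t_0\in(0,1]$, $r_1,r_2\geq0$, and $r_3>0$. It is \emph{observable from $\omega$ in time $T$} if, for some $C_T<\infty$,
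\[
 \norm{\cT(T)g}^2\leq C_T\int_0^T\norm{\cT(t)g}_\omega^2\dd t
 \quad\text{for all }g\in L^2(\RR^d).
\]

\begin{corollary}\label{cor:obs}
Suppose that \eqref{eq:set} and \eqref{eq:smoothing} hold and that $s<1$. Then the semigroup is observable from $\omega$ in every time $T>0$, and
\[
 C_T\leq K\exp\bigl(KT^{-((\delta+a)r_2+r_3)/(1-s)}\bigr)
\]
with $K$ independent of $T$.
\end{corollary}

For $a=0$ and $r_2=r_3$, the exponent in \cite{Martin-21,DickeS-22} is $2r_2/(1-s)$. Decaying densities were known to be admissible for $\mu=\nu=1/2$, see \cite{DickeSV-22}, and for fractional Shubin operators, see \cite{AlphonseS-22}. For general semigroups they were left open in \cite{DickeS-22}.

Our last result shows that nothing is lost by going through \eqref{eq:up}. Let $\mathfrak S$ be the class of semigroups satisfying \eqref{eq:smoothing} with $r_2=\nu$, $r_3=\mu$, and some $C_0,t_0,r_1$. These are the natural rates: fractional Shubin operators have them for suitable $\mu$ and $\nu$, see \cite{Alphonse-20}.

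\begin{theorem}\label{thm:dini}
Let $0<\mu<1$ and $\mu+\nu\geq1$. There is $D_0=D_0(\mu,\nu,d)$ such that for every $D\geq D_0$ and every measurable $\omega\subset\RR^d$ the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $\int_1^\infty\Gamma_\omega(L,D,D)L^{-2}\dd L<\infty$.
\item Each semigroup in $\mathfrak S$ is observable from $\omega$ in every time $T>0$.
\item Each semigroup in $\mathfrak S$ is observable from $\omega$ in some time $T>0$.
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii) is a logarithmic refinement of the Lebeau-Robbiano method in the spirit of \cite{DuyckaertsM-12}; the main point is the converse. For $s\geq1$ we have $\Theta\geq L$, so the set from Theorem~\ref{thm:main}\,(b) violates (i) for large $D$. Its scale $\rho$ is $\frac12$-Lipschitz and bounded below. Hence \cite[Theorem~2.11]{Martin-21} fails, for every $T$, at the critical exponent $\delta=(1-\mu)/\nu$, a case stated there as an open problem. Our counterexample is an abstract non-selfadjoint semigroup, and a particular semigroup may be observable even if (i) fails.

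The upper bounds use Kovrijkine's method \cite{Kovrijkine-01}, with the reduction to a bounded region from \cite{DickeSV-21,DickeSV-22,DickeS-22}; for $\mu<1$ the scheme is close to \cite{AlphonseS-22}. The gain over \cite{DickeS-22} comes from the fact that every function for which \eqref{eq:up} is non-trivial satisfies Bernstein inequalities, by interpolation. For the lower bounds we assemble one entire function from the zeros of orthogonal polynomials at all dyadic scales. The converse in Theorem~\ref{thm:dini} embeds a pure death process into functions that are small on $\omega$, and uses the classical criterion for such a process not to come down from infinity.

Below, $c,C>0$ denote constants that may change from line to line. They depend only on the fixed data of the statement being proved, and never on $L$, $A$, $B$, or $f$. The Fourier transform is unitary.

\section{Proof of Theorem~\ref{thm:main}\,(a)}

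Call $f$ \emph{admissible} if $\norm f=1$ and $[f]_{A,B}^2\leq\e^L$. Since \eqref{eq:up} is trivial if $[f]_{A,B}^2>\e^L\norm f^2$, it suffices to prove $\norm f_\omega^2\geq\e^{-\Gamma}$ for admissible $f$. Let $\DD_t\subset\CC^d$ be the polydisc of radius $t$ around $0$, and put
\[
 r_*=2^{\nu+2}r,\qquad F_t(x)=\sup_{z\in\DD_t}\abs{f(x+z)}.
\]

\begin{lemma}\label{lem:bernstein}
Let $f$ be admissible. Then $\norm{f}_{\{\abs x>r_*\}}^2\leq1/4$. If $\mu<1$, then $f$ is entire and $\norm{F_t}\leq3\e^{C\Phi(t)}$ for all $t>0$. If $\mu=1$, there is $t_B=c/B$ such that $f$ is holomorphic on $\RR^d+\DD_{2t_B}$ and $\norm{F_{t_B}}\leq3\e^L$.
\end{lemma}

\begin{proof}
With $n=\lceil L\rceil\leq2L$ we have
\[
 \norm{f}_{\{\abs x>r_*\}}\leq r_*^{-n}\e^{L/2}A^nn^{\nu n}\leq(\sqrt\e/4)^n\leq1/2.
\]
Moreover, by the multinomial theorem,
\begin{equation}\label{eq:moments}
 \norm{\abs\xi^m\hat f}\leq d^{m/2}B^m(m!)^\mu[f]_{A,B}.
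\end{equation}
Hence $\norm{\abs\xi^m\hat f}^{1/m}\leq\sqrt{d\e}\,Bm^\mu$ for $m\geq n$. The left-hand side is non-decreasing in $m$ because $\norm{\hat f}=1$. It follows that
\[
 \norm{\abs\xi^m\hat f}\leq(C_1B)^m\bigl(L^{\mu m}+(m!)^\mu\bigr)
 \quad\text{for all }m\in\NN_0.
\]
With $u=dC_1Bt$ we obtain
\[
 \sum_{m\geq0}\frac{(dt)^m}{m!}\norm{\abs\xi^m\hat f}
 \leq\e^{uL^\mu}+\sum_{m\geq0}\frac{u^m}{(m!)^{1-\mu}}.
\]
For $\mu<1$, the last series equals $\sum_m2^{-m}((2u)^{pm}/m!)^{1/p}\leq2\exp((2u)^p)$. For $\mu=1$ it is at most $2$ if $u\leq1/2$, and we take $t_B=1/(4dC_1B)$. The left-hand side bounds $\norm{\e^{dt\abs\xi}\hat f}$, which gives the holomorphic extensions. It also bounds $\norm{F_t}$, since $F_t\leq\sum_\beta t^{\abs\beta}\abs{\partial^\beta f}/\beta!$ by Taylor's formula.
\end{proof}

\subsection{Good and bad balls}\label{sec:good}

Let $f$ be admissible, and let $G\geq0$ be a function with $\int G\leq1$. Suppose that each $x$ with $\abs x\leq r_*$ is the center of a given ball, and that the radii are bounded. Besicovitch's theorem \cite[Theorem~2.7]{Mattila} provides a countable subfamily $(Q_k)$ that covers $\cB(0,r_*)$ up to a null set and has overlap at most $\kappa=\kappa(d)$. We call $Q_k$ \emph{good} if
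\[
 \int_{Q_k}G\leq4\kappa\norm f_{Q_k}^2,
\]
and \emph{bad} otherwise.

\begin{lemma}\label{lem:good}
If $\norm f_{Q\cap\omega}^2\geq\e^{-N}\norm f_Q^2$ for all good balls $Q$, then $\norm f_\omega^2\geq\e^{-N}/(2\kappa)$.
\end{lemma}

\begin{proof}
The sum of $\norm f_{Q_k}^2$ over all balls is at least $3/4$ by Lemma~\ref{lem:bernstein}. The sum over the bad ones is at most $(4\kappa)^{-1}\sum_k\int_{Q_k}G\leq1/4$. Now sum the hypothesis over the good balls.
\end{proof}

\subsection{The local estimate}

We use the following form of Kovrijkine's estimate.

\begin{lemma}[{\cite[Lemma~3.5]{EgidiS-21}, \cite[Lemma~2.3]{DickeS-22}}]\label{lem:local}
Let $Q\subset\RR^d$ be a ball of radius $\varrho$, and let $f\not\equiv0$ be bounded and holomorphic on $Q+\DD_{8\varrho}$. Put
\[
 M_Q=\frac{\sqrt{\abs Q}}{\norm f_Q}\sup_{Q+\DD_{8\varrho}}\abs f\geq1.
\]
If $\abs{Q\cap\omega}\geq\gamma_0\abs Q$ with $\gamma_0\in(0,1]$, then
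$\norm f_{Q\cap\omega}^2\geq(\gamma_0/2)^{C(1+\log M_Q)}\norm f_Q^2$, where $C=C(d)$.
\end{lemma}

For each $x\in Q$ we have $Q+\DD_{8\varrho}\subset x+\DD_{10\varrho}$. For entire $f$, this gives
\begin{equation}\label{eq:MQ}
 M_Q^2\leq\norm f_Q^{-2}\int_QF_{10\varrho}^2.
\end{equation}

\begin{lemma}\label{lem:upper}
Suppose that each $x$ with $\abs x\leq r_*$ is the center of a ball $Q$ of radius at most $\varrho_0$ with $\abs{Q\cap\omega}\geq\gamma_0\abs Q$. Then, with $C=C(\mu,\nu,d)$,
\[
 \Gamma_\omega(L,A,B)\leq C\log\frac2{\gamma_0}\cdot
 \begin{cases}1+\Phi(\varrho_0),&\mu<1,\\ L\e^{CB\varrho_0},&\mu=1.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $f$ be admissible. If $\mu<1$, take $G=F_{10\varrho_0}^2/\norm{F_{10\varrho_0}}^2$. By \eqref{eq:MQ} and Lemma~\ref{lem:bernstein}, good balls satisfy $\log M_Q\leq C(1+\Phi(\varrho_0))$. Lemmas~\ref{lem:local} and~\ref{lem:good} give the claim.

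If $\mu=1$, we use the usual chain of balls; see \cite{WangZ-21} for related estimates on thick sets. Take $G=F_{t_B}^2/\norm{F_{t_B}}^2$, and let $Q$ be a good ball of radius $\varrho$. Put $\varrho'=\min\{\varrho,t_B/10\}$ and $J=\varrho/\varrho'\leq C(1+B\varrho_0)$. For $y\in Q$ let $U_y=\cB(y,\varrho')$, denote its volume by $v$, and set
\[
 S=\sup_{Q+\DD_{9\varrho'}}\abs f,\qquad
 m(y)=1+\log\frac{S^2v}{\norm f_{U_y}^2}\geq1+2\log M_{U_y}.
\]
On $U_y\cap Q$, which has measure at least $cv$, we have $F_{t_B}\geq\sup_{y+\DD_{9\varrho'}}\abs f$. Therefore $S^2v\leq C\int_QF_{t_B}^2\leq\e^{CL}\norm f_Q^2$. Since $Q$ is covered by $CJ^d$ of the balls $U_y$, there are $y_0,y_1\in Q$ with
\[
 m(y_0)\leq C(L+\log J),\qquad\abs{U_{y_1}\cap Q\cap\omega}\geq c\gamma_0v.
\]
If $y,y'\in Q$ and $\abs{y-y'}\leq\varrho'$, Lemma~\ref{lem:local} for the ball $U_y$ and the set $U_{y'}$ gives $m(y')\leq Cm(y)$. At most $3J$ such steps lead from $y_0$ to $y_1$, so $m(y_1)\leq L\e^{CJ}$. A last application of Lemma~\ref{lem:local} yields
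\[
 \norm f_{Q\cap\omega}^2\geq(\gamma_0/2)^{Cm(y_1)}\e^{-m(y_1)}S^2v.
\]
As $S^2v\geq J^{-d}\norm f_Q^2$, the claim follows from Lemma~\ref{lem:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(a)]
Apply Lemma~\ref{lem:upper} with $\varrho_0=Cr^\delta$ and $\gamma_0=\gamma^{Cr^a}$. This settles the case $\mu=1$ and gives $\Gamma_\omega\leq Cr^a\Phi(r^\delta)$ for $\mu<1$. Next, a Besicovitch covering of the unit ball by balls from \eqref{eq:set} shows that $\abs{\omega\cap\cB(0,3R)}\geq c$. Hence the lemma also applies with $\varrho_0=r_*+3R$ and $\gamma_0=cr^{-d}$, and gives $\Gamma_\omega\leq C\Phi(r)\log(\e r)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:line}}

The sequence $(\tau_n)$ is increasing, $\tau_{2n}\leq2\tau_n$, and the cases $n\leq L$ and $n>L$ give
\begin{equation}\label{eq:tau}
 2^{-p}n\leq\Phi(\tau_n)\leq2n.
\end{equation}
Projecting the roots of $P$ onto $[-1,1]$ does not increase $\abs P$ on this interval, so $E_n$ has a minimizer with all roots in $[-1,1]$. For fixed $(x,\tau)$ we have
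\begin{equation}\label{eq:En}
 E_{n}\leq E_{n-1}\ \text{ and }\ E_n\leq\e^{-cn}\ \text{ for }n\geq1,
 \qquad E_0^3\leq12E_1.
\end{equation}
The first inequality follows by multiplying a minimizer by $t$. The second follows from $E_1\leq2/3$ and the bound $2^{1-n}$ for the monic Chebyshev polynomial. The third holds because $\int_V(t-t_1)^2\dd t\geq\abs V^3/12$ for measurable $V\subset\RR$ and $t_1\in\RR$.

\subsection{The upper bound}

Let $K\geq\max\{10,2^{\nu+2}\}$, let $N>\Lambda_\omega(L,KA,KB)$, and let $f$ be admissible. For each $\abs x\leq r_*$ there is $n=n(x)\geq1$ with $E_n(x,\tau_n/K)\geq\e^{-N}$, and $n\leq CN$ by \eqref{eq:En}. We apply Section~\ref{sec:good} to the intervals with center $x$ and radius $\tau_{n(x)}/K$, and to
\[
 G=\sum_{n\geq1}\frac1{2n^2}\cdot\frac{F_{10\tau_n/K}^2}{\norm{F_{10\tau_n/K}}^2}.
\]
Let $Q$ be a good interval with center $x$, and let $n=n(x)$. Since $\Phi(10\tau_n/K)\leq20n/K$, Lemma~\ref{lem:bernstein} and \eqref{eq:MQ} give $M_Q^2\leq72\kappa n^2\e^n$ for all sufficiently large $K$. Thus $M_Q\leq2^n$ for $n\geq n_0$, where $n_0$ is absolute. We claim that
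\begin{equation}\label{eq:claim}
 \norm f_{Q\cap\omega}^2\geq\e^{-CN}\norm f_Q^2
\end{equation}
with $C$ independent of $K$. By Lemma~\ref{lem:good}, this proves the first inequality of the theorem for all large $K$.

If $n<n_0$, then $M_Q\leq C$ and $\abs{Q\cap\omega}/\abs Q=E_0/2\geq\e^{-N}/2$, so \eqref{eq:claim} follows from Lemma~\ref{lem:local}.

If $n\geq n_0$, we divide out the zeros as in \cite{Kovrijkine-01}. Let $u$ be a multiple of $z\mapsto f(x+\tau_nz/K)$ with $\max_{[-1,1]}\abs u=\abs{u(t_*)}=1$, where $t_*\in[-1,1]$. Then $\abs u\leq2^n$ for $\abs{z-t_*}\leq8$. By Jensen's formula, $u$ has $m\leq n$ zeros $z_1,\dots,z_m$ in $\abs{z-t_*}\leq4$. The function $w=u/\prod_j(z-z_j)$ satisfies $\abs{w(t_*)}\geq4^{-m}$, and $\abs w\leq2^n4^{-m}$ on the larger disc by the maximum principle. So $\log(2^n4^{-m}/\abs w)$ is non-negative and harmonic in $\abs{z-t_*}<4$. By Harnack's inequality it is at most $3n\log2$ on $[-1,1]$. Consequently,
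\[
 \abs{u(t)}\geq16^{-n}\prod_{j=1}^m\abs{t-z_j},\qquad t\in[-1,1].
\]
It follows that $\norm f_{Q\cap\omega}^2/\norm f_Q^2\geq2^{-8n-1}E_m\geq2^{-8n-1}\e^{-N}$, which proves \eqref{eq:claim}.

\subsection{The lower bound}\label{sec:lower}

By \eqref{eq:up}, for all $L',A',B'\geq1$,
\begin{equation}\label{eq:test}
 [f]_{A',B'}^2\leq\e^{L'-1}\norm f^2,\ f\neq0
 \quad\Longrightarrow\quad
 \Gamma_\omega(L',A',B')\geq\log\frac{\norm f^2}{2\norm f_\omega^2}.
\end{equation}
We construct a test function. Let $N<\Lambda_\omega(L,A,B)$. We may assume that $N$ exceeds a large constant. There is $x_0$ with $\abs{x_0}\leq r$ and $E_n(x_0,\tau_n)\leq\e^{-N}$ for all $n\geq1$. Let $m\geq2$ be the power of two with $\eta N/2<m\leq\eta N$, where the small constant $\eta$ is fixed below. Put $\tau=\tau_m$ and $b=BL^\mu$, so that $\tau\leq m/b$.

\emph{Step 1: the zeros.} For $n=2,4,8,\dots,m$ let $P_n$ be a minimizer for $E_n(x_0,\tau_n)$ with roots in $[-1,1]$. Let $Z_n$ consist of the points $\tau_nt$, where $t$ runs through the roots of $P_n$ with $\abs t\geq1/4$. Let $Z$ be the union of the $Z_n$, always counted with multiplicity. Fix an integer $q>p$ and set
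\[
 g(\zeta)=\prod_{z\in Z}\bigl(1-(\zeta/z)^q\bigr),\qquad
 S(t)=\sum_{z\in Z}\log\bigl(1+(t/\abs z)^q\bigr).
\]
Then $\abs{g(\zeta)}\leq\e^{S(\abs\zeta)}$. The number $\mathcal N(u)$ of points of $Z$ in $[-u,u]$ is at most the sum of all powers of two $n$ with $\tau_n\leq4u$. Hence $\mathcal N(u)\leq C\Phi(u)$ by \eqref{eq:tau}, and, since $q>p>1$,
\begin{equation}\label{eq:S}
 S(t)=\int_0^\infty\frac{qt^q\,\mathcal N(u)}{u(u^q+t^q)}\dd u\leq C\Phi(t).
\end{equation}
In particular, $S(\tau)\leq Cm$. As $Z$ has at most $2m$ points, we also get
\begin{equation}\label{eq:S2}
 S(t)\leq Cm\bigl(1+\log(t/\tau)\bigr),\qquad t\geq\tau.
\end{equation}

Let $x=\tau_nt$ be real with $\tau_{n/2}\leq\abs x\leq\tau_n$, so that $\abs t\geq1/2$. A retained root $t_i$ of $P_n$ satisfies $\abs{1-t/t_i}\leq4\abs{t-t_i}$, and a discarded one satisfies $1\leq4\abs{t-t_i}$. Thus $\prod_{z\in Z_n}\abs{1-x/z}\leq4^n\abs{P_n(t)}$. With $\abs{1-w^q}\leq q\abs{1-w}(1+\abs w^q)$ this gives
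\begin{equation}\label{eq:annulus}
 \abs{g(x)}\leq(4q)^n\e^{S(\tau)}\abs{P_n(x/\tau_n)}\leq\e^{Cm}\abs{P_n(x/\tau_n)}.
\end{equation}

\emph{Step 2: the cutoff.} Let $\psi$ be as in \eqref{eq:psi}. For an integer $k\geq3$ put
\[
 h(\zeta)=\psi(kB\zeta)\Bigl(\frac{\sin(k\zeta/\tau)}{k\zeta/\tau}\Bigr)^{km}\ \text{ if }m\leq L,
 \qquad h(\zeta)=\psi(kB\zeta)\ \text{ if }m>L.
\]
In the second case $(B\tau)^p\geq2^{-p}m$. In both cases, therefore, $\abs h\leq C$ on $\RR$ and
\[
 \abs{h(x)}\leq C\exp\bigl(-2^{-p}km(1+\log(\abs x/\tau))\bigr),\qquad\abs x\geq\tau.
\]
In the first case $m/\tau\leq2b$, so the factor containing the sine is bounded by $\exp(2k^2b\abs{\operatorname{Im}\zeta})$. Let $f=gh$, so that $f(0)=1$. We use \eqref{eq:S}, \eqref{eq:S2}, and Young's inequality $bt\leq L+(Bt)^p$. For a large fixed $k$ they give
\begin{gather}
 \abs{f(x)}\leq C\e^{-m}\tau/\abs x\quad\text{for real }\abs x\geq\tau,\label{eq:tail}\\
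 \abs{f(x+iy)}\leq\exp\bigl(CL-2(B\abs x)^p+C(B\abs y)^p\bigr).\label{eq:growth}
\end{gather}

\emph{Step 3: the norms.} Put $f_0=f(\cdot-x_0)$. By \eqref{eq:En}, the set $(\omega-x_0)\cap[-\tau_1,\tau_1]$ has measure at most $C\tau\e^{-N/3}$, and $\abs f\leq\e^{Cm}$ there. Together with \eqref{eq:annulus} and \eqref{eq:tail}, this shows that
\[
 \norm{f_0}_\omega^2\leq\tau\e^{Cm}\bigl(\e^{-N/3}+m\e^{-N}\bigr)+C\tau\e^{-2m}.
\]
No constant so far depends on $\eta$. Fixing $\eta$ small, we get $\norm{f_0}_\omega^2\leq C\e^{-m}/b$.

By \eqref{eq:growth} and \eqref{eq:fourier} we have $\abs{\hat f(\xi)}\leq\e^{CL}B^{-1}\exp(-c(\abs\xi/B)^{1/\mu})$. So the integral of $\abs{\hat f}$ over $\abs\xi>C'b$ is at most $1/2$ for large $C'$. Then $1=f(0)\leq\sqrt{2C'b}\,\norm f+1/2$, that is, $\norm{f_0}^2\geq c/b$. Finally, $\abs{x_0}\leq AL^\nu$ gives
\begin{equation}\label{eq:weight}
 \bigl(\abs{x+x_0}/(2A)\bigr)^{1/\nu}\leq L+(B\abs x)^{1/\nu},
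\end{equation}
and $1/\nu\leq p$. The bounds for $f$ and $\hat f$ and Lemma~\ref{lem:norms} now yield
\[
 [f_0]_{CA,CB}^2\leq\e^{CL}/B\leq\e^{C''L}\norm{f_0}^2.
\]
By \eqref{eq:test}, $\Gamma_\omega(CL,CA,CB)\geq m-C\geq\eta N/2-C$. This completes the proof of Theorem~\ref{thm:line}.\qed

\section{Proof of Theorem~\ref{thm:main}\,(b)}

\subsection{The sensor set}

Define $y_0=0$, and $y_{i+1}=y_i+\jb{y_i}^\delta/4$ and $y_{-i}=-y_i$ for $i\geq0$. For $i\in\mathbb Z$ put $\varrho_i=\jb{y_i}^\delta/4$ and $\ell_i=\jb{y_i}^a$. Let $I_i$ be the closed interval with center $y_i$ and length $\varrho_i\e^{-\ell_i}/2$, and set
\[
 \omega_1=\bigcup_{i\in\mathbb Z}I_i,\qquad\omega=\omega_1\times\RR^{d-1}.
\]
Since $\jb{y_{i+1}}\leq\frac54\jb{y_i}$ for $i\geq0$, the distances from any $y_i$ to its two neighbors lie in $[\frac45\varrho_i,\varrho_i]$. Let $\rho(x)=\jb{x_1}^\delta/2$. If $0\leq y_i\leq x_1<y_{i+1}$, then all of $I_i$ lies within distance $\frac58\rho(x)$ of $x_1$, and $\abs{I_i}\geq c\rho(x)\e^{-\jb x^a}$. By symmetry, \eqref{eq:set} holds for some $\gamma$.

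It suffices to treat $\omega_1$. Indeed, for $d\geq2$ fix $\Psi$ on $\RR^{d-1}$ with norm one and $[\Psi]_{C,C}<\infty$, see the appendix. From $\jb x^n\leq2^n(\jb{x_1}^n+\jb{x'}^n)$, where $x=(x_1,x')$, we get $[f\otimes\Psi]_{2A,B}\leq2[f]_{A,B}[\Psi]_{A,B}$. Hence $\Gamma_{\omega_1}(L,A,B)\leq\Gamma_\omega(L+C,2A,B)$ for $A,B\geq C$. Multiplying $L$, $A$, and $B$ by constants only changes $K$ in the asserted bounds.

Let $A$ and $B$ be large. Choose $x_0\in[r/2,3r/4]$ halfway between two consecutive points $y_i$. Then
\begin{equation}\label{eq:dist}
 \dist(x_0,I_i)\geq\tfrac25\varrho_i-\tfrac1{4\e}\varrho_i\geq\varrho_i/4
 \quad\text{for all }i.
\end{equation}
Let $\mathcal I$ be the set of $i$ with $\dist(x_0,I_i)\leq r/4$. For $i\in\mathcal I$, the numbers $y_i$, $\varrho_i$, and $\ell_i$ are comparable to $r$, $r^\delta$, and $r^a$, respectively.

\subsection{The case $\mu<1$}

By Theorem~\ref{thm:line} and $\Theta\geq B$, it suffices to show that $\log(1/E_n(x_0,\tau_n))\geq c\Theta$ for all $n\geq1$. Put $W=[x_0-\tau_n,x_0+\tau_n]$.

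\begin{lemma}\label{lem:cover}
Let $\omega_1\cap W$ be covered by finitely many intervals $J_i$. Suppose that $m_i\in\NN$ satisfy $\sum m_i\leq n/2$ and $(\abs{J_i}/(2\tau_n))^{m_i}\leq\e^{-N}$. Then $E_n(x_0,\tau_n)\leq8\e^{-2N}$.
\end{lemma}

\begin{proof}
Discard the intervals missing $W$, and rescale $W$ to $[-1,1]$. Place a root of multiplicity $m_i$ in the image of each $J_i\cap W$. The resulting monic polynomial has degree $k\leq n/2$ and is bounded by $2^k\e^{-N}$ on the image of $\omega_1\cap W$. Multiply it by the monic Chebyshev polynomial of degree $n-k$.
\end{proof}

By \eqref{eq:dist}, each $I_i$ meeting $W$ satisfies $\abs{I_i}/(2\tau_n)\leq\e^{-\ell_i}$. Let $k$ be the number of these intervals. If $k=0$, then $E_n=0$, so assume $k\geq1$.

Suppose that $\tau_n\leq r/4$. Then $\tau_n\geq cr^\delta$ and $k\leq C\tau_n/r^\delta$. Since $\Phi(t)/t$ is increasing, \eqref{eq:tau} gives
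\[
 \frac n{2k}\geq cr^\delta\frac{\Phi(\tau_n)}{\tau_n}\geq c\Phi(r^\delta)\geq1
\]
for large $B$. Lemma~\ref{lem:cover} with $m_i=\lfloor n/(2k)\rfloor$ yields $\log(1/E_n)\geq cr^a\Phi(r^\delta)\geq c\Theta$.

Suppose that $\tau_n>r/4$, so that $n\geq c\Phi(r)$. If $\delta+a\leq1$, then $\Theta\leq\Phi(r)$ by \eqref{eq:Y}, and \eqref{eq:En} gives the claim. Let $\delta+a>1$. We use the interval $[-2\sqrt r,2\sqrt r]$ with multiplicity $\lfloor n/4\rfloor$. In addition, we use each $I_i$ that meets $W$ and has $\abs{y_i}\geq\sqrt r$, with multiplicity $\lceil n\ell_i^{-1}\log r\rceil$. An interval $[u,2u]$ with $u\geq1$ contains at most $Cu^{1-\delta}$ points $y_i$, so
\[
 \sum_{\abs{y_i}\geq\sqrt r}\ell_i^{-1}\leq Cr^{(1-\delta-a)/2}.
\]
Also $k\leq C\tau_n\leq Cn^{1-\mu}$. The total multiplicity is thus at most
\[
 n/4+Cnr^{(1-\delta-a)/2}\log r+Cn^{1-\mu},
\]
which is at most $n/2$ for large $r$, because $n\geq cr$ and $\mu>0$. Lemma~\ref{lem:cover} gives $\log(1/E_n)\geq cn\log r\geq c\Theta$.

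\subsection{The case $\mu=1$}

Put $X=Br^\delta$ and $z_i=y_i-x_0$ for $i\in\mathcal I$. These points have distance at least $cr^\delta$ from $0$ and from each other, so $\sum_{i\in\mathcal I}\e^{-B\abs{z_i}}\leq C\e^{-c_0X}$ with some $c_0>0$. Let $n=\lceil L\e^{c_0X}\rceil$ and
\[
 f(\zeta)=\e^{-L\cosh(B\zeta)}\prod_{i\in\mathcal I}\tanh^n\bigl(B(\zeta-z_i)/2\bigr),
 \qquad f_0=f(\cdot-x_0).
\]
Since $-\log\tanh(u/2)\leq C\e^{-u}$ for $u\geq c$, we have $\abs{f(0)}\geq\e^{-CL}$. For $\abs y\leq1/B$ we have $\abs{f(x+iy)}\leq\exp(-\frac12\cosh(Bx))$, and therefore $\abs{\hat f(\xi)}\leq CB^{-1}\e^{-\abs\xi/B}$. Splitting the inversion integral for $f(0)$ at $\abs\xi=C'BL$ gives $\norm f^2\geq\e^{-CL}/B$. With \eqref{eq:weight} and Lemma~\ref{lem:norms} we obtain $[f_0]_{CA,CB}^2\leq\e^{CL}\norm{f_0}^2$.

We claim that, with $N=cLr^a\e^{cX}$,
\[
 \abs{f(x)}\leq\e^{-N}\exp\bigl(-\tfrac12\cosh(Bx)\bigr),\qquad x\in\omega_1-x_0.
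\]
If $\abs x\geq r/4$, this follows from $\cosh(Bx)\geq cr^a\e^{X/8}$. Otherwise $x\in I_i-x_0$ for some $i\in\mathcal I$. If $\e^{\ell_i/2}\geq B\varrho_i$, the $i$-th factor of the product has modulus at most $\e^{-n\ell_i/2}$, which suffices. If not, then $r^a\leq CX$, and \eqref{eq:dist} gives $\cosh(Bx)\geq cr^a\e^{cX}$. This proves the claim.

Thus $\norm{f_0}_{\omega_1}^2\leq C\e^{-2N}/B$. By \eqref{eq:test}, $\Gamma_{\omega_1}(CL,CA,CB)\geq2N-CL\geq N$ for large $B$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs of Corollary~\ref{cor:obs} and Theorem~\ref{thm:dini}}

\subsection{Sufficient conditions}

We use the telescoping argument of \cite{Miller-10} with arbitrary time steps.

\begin{lemma}\label{lem:tele}
Let $\theta_j>0$ and $H_j\geq0$, $j\geq0$, satisfy $2\sum\theta_j\leq T$ and $H_j\to\infty$. Suppose that for all $j$ and $g$,
\[
 \norm{\cT(\theta_j)g}^2\leq\theta_j\e^{H_j}\norm{\cT(\theta_j)g}_\omega^2+\e^{-H_{j+1}}\norm g^2.
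\]
Then the semigroup is observable from $\omega$ in time $T$ with $C_T=\e^{H_0}$.
\end{lemma}

\begin{proof}
Let $u(t)=\cT(t)g$ and $T_j=2\sum_{i\geq j}\theta_i$. For $t\in(T_j-\theta_j,T_j)$, apply the hypothesis to $u(t-\theta_j)$ and use that $\norm{u(\cdot)}$ is non-increasing. Averaging in $t$ gives
\[
 \e^{-H_j}\norm{u(T_j)}^2\leq\int_{T_{j+1}}^{T_j}\norm{u(t)}_\omega^2\dd t+\e^{-H_{j+1}}\norm{u(T_{j+1})}^2.
\]
Now sum over $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obs}]
By contractivity we may assume $T<t_0$. Put
\[
 \alpha=\frac{(\delta+a)r_2+r_3}{1-s},\quad
 \theta_j=2^{-j-2}T,\quad L_j=M\theta_j^{-\alpha},\quad H_j=2^{-\alpha-1}L_j,
\]
so that $H_{j+1}=L_j/2$. For $L=L_j$, $A=C_0\theta_j^{-r_2}$, and $B=C_0\theta_j^{-r_3}$, the number $Y$ in \eqref{eq:Y} equals $C_0^{1+\delta+a}M^{s-1}$. For large $M$, independent of $j$ and $T$, Theorem~\ref{thm:main} therefore gives $\Gamma_\omega(L,A,B)\leq H_j/2$. For large $M$ we also have $\theta_j^{-1}\leq\e^{H_j/2}$ and $C_0^2\theta_j^{-2r_1}\leq\e^{L_j/2}$. By \eqref{eq:up} and \eqref{eq:smoothing}, Lemma~\ref{lem:tele} applies.
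\end{proof}

\begin{proof}[Proof of {\upshape(i)$\Rightarrow$(ii)} in Theorem~\ref{thm:dini}]
Write $\Gamma(L)=\Gamma_\omega(L,D,D)$. Let $\Psi=\psi^{\otimes d}$ with $\psi$ from \eqref{eq:psi}. Then $\Psi(0)=1$, $\abs{\Psi(x)}\leq C\e^{-c\abs x^p}$, and $\abs{\hat\Psi(\xi)}\leq C\e^{-c\abs\xi^{1/\mu}}$. For $\lambda\geq1$ define
\[
 \chi_\lambda=(2\pi)^{-d/2}\,\mathbf 1_{\cB(0,2\lambda^\mu)}*\hat\Psi,
 \qquad
 \Pi_\lambda f=\chi_\lambda(-i\nabla)\bigl(\mathbf 1_{\cB(0,\lambda^\nu)}f\bigr).
\]
We have $\abs{\chi_\lambda}\leq C$ everywhere, $\abs{1-\chi_\lambda}\leq C\e^{-c\lambda}$ for $\abs\xi\leq\lambda^\mu$, and $\abs{\chi_\lambda}\leq C\e^{-c\abs\xi^{1/\mu}}$ for $\abs\xi\geq4\lambda^\mu$. The convolution kernel of $\chi_\lambda(-i\nabla)$ is bounded by $C\lambda^{\mu d}\abs\Psi$. As $1/\nu\leq p$, Young's convolution inequality and Lemma~\ref{lem:norms} give $D_0=D_0(\mu,\nu,d)$ with
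\begin{equation}\label{eq:Pi1}
 [\Pi_\lambda f]_{D_0,D_0}\leq\e^{C\lambda}\norm f.
\end{equation}
Moreover,
\begin{equation}\label{eq:Pi2}
 \norm{f-\Pi_\lambda f}\leq C\bigl(\e^{-c\lambda}\norm f+\norm{\hat f}_{\{\abs\xi>\lambda^\mu\}}+\norm f_{\{\abs x>\lambda^\nu\}}\bigr).
\end{equation}
For a large constant $C_1$, \eqref{eq:up} and \eqref{eq:Pi1} give $\norm{\Pi_\lambda f}^2\leq\e^{\Gamma(C_1\lambda)}\norm{\Pi_\lambda f}_\omega^2+\frac14\norm f^2$. Hence
\[
 \norm f^2\leq12\e^{\Gamma(C_1\lambda)}\bigl(\norm f_\omega^2+\norm{f-\Pi_\lambda f}^2\bigr).
\]
For $f=\cT(t)g$ with $t<t_0$, we estimate \eqref{eq:Pi2} by \eqref{eq:smoothing} and Lemma~\ref{lem:norms}, and find
\[
 \norm{\cT(t)g}^2\leq12\e^{\Gamma(C_1\lambda)}\bigl(\norm{\cT(t)g}_\omega^2+Ct^{-2r_1}\e^{-c_1t\lambda}\norm g^2\bigr)
\]
with some $c_1\in(0,1)$. Put
\[
 G_j=\Gamma(C_12^j)+2^{j/2},\qquad\theta_j=3c_1^{-1}2^{-j}G_{j+1},\qquad H_j=2G_j.
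\]
By (i) and the monotonicity of $\Gamma$, the $\theta_j$ are summable. Take $\lambda=2^j$ and $t=\theta_j\geq2^{-j}$. For large $j$, the coefficient of $\norm{\cT(t)g}_\omega^2$ is at most $\theta_j\e^{H_j}$, and that of $\norm g^2$ is at most $\e^{G_j-3G_{j+1}}\leq\e^{-H_{j+1}}$. Given $T>0$, Lemma~\ref{lem:tele} thus applies to a tail of these sequences.
\end{proof}

\subsection{The converse}

Since (ii)$\Rightarrow$(iii) is trivial, it remains to assume that (i) fails and to construct a semigroup in $\mathfrak S$ that is observable in no time. Constants may now depend on $D$. We use the norm $\abs{\cdot}_{A,B}$ from the appendix.

\begin{lemma}\label{lem:spaces}
Suppose that {\upshape(i)} fails. There are $C_2\geq1$, a non-decreasing sequence $\lambda_k\geq k$ with $\sum_k1/\lambda_k=\infty$, and subspaces $V_k\subset L^2(\RR^d)$ with $\dim V_k\geq2k$, $k\geq1$, whose unit vectors $v$ satisfy
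\[
 \norm v_\omega\leq h_k:=2^{-k}/\lambda_k,\qquad\abs v_{C_2,C_2}\leq\e^{C_2\lambda_k}.
\]
\end{lemma}

\begin{proof}
Let $N_j=\min\{\Gamma(2^j),2^j\}$. Then $\sum_j2^{-j}N_j=\infty$. The sum remains infinite over $\mathcal J=\{j\geq j_0:N_j\geq2^{j/2}\}$. For $j\in\mathcal J$ put $n_j=\lfloor\eta N_j\rfloor$. We choose $\eta\in(0,1)$ small below, and then $j_0$ large; in particular, $n_j\geq1$.

Fix $j\in\mathcal J$ and write $\lambda=2^j$, $N=N_j$, $n=n_j$. Since $N/2<\Gamma(\lambda)$, there is $f$ with
\[
 \norm f=1,\qquad\norm f_\omega\leq\e^{-N/4},\qquad[f]_{D,D}^2\leq\e^\lambda.
\]
Let $W_j$ be the space of functions $v(x)=P(\e^{i\lambda^\mu x_1/n})f(x)$, where $P$ is a polynomial of degree at most $2n$. It has dimension $2n+1$.

Normalize $P$ so that the moduli of its coefficients sum to one. Then $\abs P\leq1$ on the unit circle. By Vieta's and Jensen's formulas, the mean of $\log\abs P$ over the circle is at least $-2n\log2$; this is Mahler's inequality. So $\abs P\geq16^{-n}$ on at least half of the circle. The set
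\[
 \omega'=\{x:\abs{P(\e^{i\lambda^\mu x_1/n})}\geq16^{-n}\}
\]
thus has density at least $c(d)$ in every ball of radius $\varrho_0=2\pi n\lambda^{-\mu}$. For $(L,A,B)=(2\lambda,D,D)$ we have $\Phi(\varrho_0)\leq Cn(1+(n/\lambda)^{p-1})\leq Cn$. Lemma~\ref{lem:upper} gives $1\leq\e^{Cn}\norm f_{\omega'}^2+\e^{-\lambda}$, and hence $\norm v\geq\e^{-Cn}$.

On the other hand, $\norm v_\omega\leq\e^{-N/4}$. Since $v$ is a combination of modulations of $f$ by frequencies at most $2\lambda^\mu$, Lemma~\ref{lem:norms} also gives $\abs v_{C,C}\leq\e^{C\lambda}$. Unit vectors of $W_j$ therefore satisfy
\[
 \abs v_{C_2,C_2}\leq\e^{C_2\lambda},\qquad\norm v_\omega\leq\e^{Cn-N/4}\leq2^{-n}/\lambda.
\]
The last inequality holds for small $\eta$ and large $j_0$, because $N\geq\sqrt\lambda$.

The $n_j$ are non-decreasing and unbounded on $\mathcal J$. Let $j(k)=\min\{j\in\mathcal J:n_j\geq k\}$, $V_k=W_{j(k)}$, and $\lambda_k=2^{j(k)}\geq k$. It remains to note that
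\[
 \infty=\sum_{j\in\mathcal J}2^{-j}n_j=\sum_{k\geq1}\ \sum_{j\in\mathcal J,\,n_j\geq k}2^{-j}\leq\sum_{k\geq1}\frac2{\lambda_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\upshape(iii)$\Rightarrow$(i)} in Theorem~\ref{thm:dini}]
Suppose that (i) fails. By \eqref{eq:Pi1} and \eqref{eq:Pi2}, after increasing $C_2$ there is a dense sequence $(e_k)$ in $L^2(\RR^d)$ with $\abs{e_k}_{C_2,C_2}<\infty$. We build an orthonormal basis recursively. In step $k$, choose a unit vector $\varphi_k\in V_k$ orthogonal to the at most $2k-2$ earlier vectors. Then let $\varphi_k'$ be the normalized component of $e_k$ orthogonal to all vectors chosen so far, omitting it if it vanishes. Pick $\lambda_k'\geq k$ with $\abs{\varphi_k'}_{C_2,C_2}\leq\e^{C_2\lambda_k'}$.

For finite linear combinations $g$ of the basis vectors, define $\cT(t)g=\sum u_k(t)\varphi_k+\sum v_k(t)\varphi_k'$ by $\cT(0)g=g$ and the finite triangular system
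\[
 \dot u_k=-\lambda_k\bigl(u_k-\tfrac12u_{k+1}\bigr),\qquad\dot v_k=-\lambda_k'v_k.
\]
Since $(\lambda_k)$ is non-decreasing, the functions $w_k=\e^{t\lambda_k/2}u_k$ satisfy
\[
 \frac{\mathrm d}{\mathrm dt}\sum_k\abs{w_k}^2\leq\sum_k\lambda_k\bigl(\abs{w_k}\abs{w_{k+1}}-\abs{w_k}^2\bigr)\leq0.
\]
Consequently,
\begin{equation}\label{eq:energy}
 \sum_k\e^{t\lambda_k}\abs{u_k(t)}^2+\sum_k\e^{t\lambda_k'}\abs{v_k(t)}^2\leq\norm g^2,
\end{equation}
and $\cT$ extends by density to a strongly continuous contraction semigroup.

Let $t\in(0,1)$, $\vartheta=t/(4C_2)$, $A=C_2\vartheta^{-\nu}$, and $B=C_2\vartheta^{-\mu}$. H\"older's inequality gives $\abs{\varphi_k}_{A,B}\leq2\abs{\varphi_k}_{C_2,C_2}^\vartheta\leq2\e^{t\lambda_k/4}$, and likewise for $\varphi_k'$. By \eqref{eq:energy} and the Cauchy-Schwarz inequality,
\[
 \abs{\cT(t)g}_{A,B}\leq C\Bigl(\sum_{k\geq1}\e^{-tk/2}\Bigr)^{1/2}\norm g\leq Ct^{-1/2}\norm g.
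\]
This extends to all $g$, so the semigroup belongs to $\mathfrak S$ by Lemma~\ref{lem:norms}.

Now take $g=\varphi_n/h_n$. The functions $\pi_k=h_ku_k$ solve
\[
 \dot\pi_k=-\lambda_k\pi_k+\lambda_{k+1}\pi_{k+1},\qquad\pi_k(0)=\delta_{kn}.
\]
Thus $\pi_k(t)=\mathbb P(X_t=k)$, where $X$ is the Markov process that starts at $n$ and jumps from $k\geq1$ to $k-1$ at rate $\lambda_k$. It follows that
\[
 \norm{\cT(t)g}_\omega\leq\sum_kh_ku_k(t)\leq1\quad\text{for all }t\geq0.
\]
Fix $T>0$ and $m\in\NN$. The time at which $X$ drops below $m$ is a sum of independent exponential variables with rates $\lambda_m,\dots,\lambda_n$. By Markov's inequality,
\[
 \mathbb P(X_T<m)\leq\e^T\prod_{k=m}^n(1+1/\lambda_k)^{-1}.
\]
This tends to zero as $n\to\infty$, because $\sum_k1/\lambda_k=\infty$. For large $n$ we get
\[
 \tfrac12\leq\sum_{k\geq m}h_ku_k(T)\leq2^{1-m}\norm{\cT(T)g}.
\]
Observability in time $T$ would give $4^{m-2}\leq TC_T$ for every $m$, which is impossible.
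\end{proof}

\appendix

\section{Gelfand-Shilov norms}

Let $\mu,\nu>0$ with $\mu+\nu\geq1$, and put
\[
 \abs f_{A,B}=\norm{\e^{(\abs x/A)^{1/\nu}}f}+\norm{\e^{(\abs\xi/B)^{1/\mu}}\hat f}.
\]
The next lemma is the characterization from \cite{ChungCK-96}. We include the argument because we need uniformity in $A$ and $B$.

\begin{lemma}\label{lem:norms}
There is $C=C(\mu,\nu,d)$ such that $\abs f_{CA,CB}\leq C[f]_{A,B}$ and $[f]_{CA,CB}\leq C\abs f_{A,B}$ for all $A,B\geq1$.
\end{lemma}

\begin{proof}
Raising $u^n/n!\leq\e^u\leq2\sup_k(2u)^k/k!$ with $u=t^{1/\nu}/\nu$ to the power $\nu$ gives
\[
 \frac{t^n}{\nu^{\nu n}(n!)^\nu}\leq\e^{t^{1/\nu}}\leq2^\nu\sum_{k\geq0}\frac{(2/\nu)^{\nu k}t^k}{(k!)^\nu},\qquad t\geq0,
\]
and the same holds with $\mu$. The upper bounds and \eqref{eq:moments} prove the first claim.

Let $\abs f_{A,B}=1$. The lower bounds give $\norm{\abs x^nf}\leq(CA)^n(n!)^\nu$ and $\norm{\abs\xi^n\hat f}\leq(CB)^n(n!)^\mu$ for all $n$. In particular, $f$ is a Schwartz function. Integration by parts yields
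\[
 \norm{x^\alpha\partial^\beta f}^2\leq\sum_{\sigma\leq\beta,\ \sigma\leq2\alpha}\binom\beta\sigma\binom{2\alpha}\sigma\sigma!\,\norm{\partial^{2\beta-\sigma}f}\,\norm{x^{2\alpha-\sigma}f}.
\]
Use $\sigma!\leq(\abs\sigma!)^{\mu+\nu}$, $k!(2n-k)!\leq4^n(n!)^2$, and $A,B\geq1$. This gives
\[
 \norm{x^\alpha\partial^\beta f}\leq(CA)^{\abs\alpha}(CB)^{\abs\beta}(\abs\alpha!)^\nu(\abs\beta!)^\mu.
\]
Since $\jb x^{2n}$ is a sum of $(d+1)^n$ monomials $x^{2\alpha}$ with $\abs\alpha\leq n$, the second claim follows.
\end{proof}

For $0<\mu<1$, the space $S^\mu_{1-\mu}(\RR)$ is non-trivial, and its elements are entire functions bounded by $C\exp(-c\abs x^p+C\abs y^p)$ at $x+iy$; see \cite[Chapter~IV, \S2 and \S8]{GelfandS}. After translation, dilation, and normalization, we obtain an entire function $\psi$ with
\begin{equation}\label{eq:psi}
 \psi(0)=1,\qquad\abs{\psi(x+iy)}\leq C\exp(-\abs x^p+C\abs y^p).
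\end{equation}
If an entire function satisfies $\abs{f(x+iy)}\leq H\exp(-(B\abs x)^p+C(B\abs y)^p)$, then moving the line of integration and optimizing in $y$ gives
\begin{equation}\label{eq:fourier}
 \abs{\hat f(\xi)}\leq CHB^{-1}\exp\bigl(-c(\abs\xi/B)^{1/\mu}\bigr).
\end{equation}
By Lemma~\ref{lem:norms}, tensor powers $\Psi$ of $\psi$ thus satisfy $[\Psi]_{C,C}<\infty$. For $\mu=1$ the same holds with the function $\psi$ belonging to any $\mu'\in(0,1)$ with $\mu'+\nu\geq1$.

\end{document}
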